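\documentclass[11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}

\title{The optimal memory cost of local methods for NFFT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much data a window-based algorithm for the univariate nonequispaced fast Fourier transform (NFFT) must read per node. We admit all local methods, linear or not, which store a table whose entries are each used on one arc of nodes. For $N$ frequencies and error $\eps$, let the table occupy $\sigma N$ words of $2\log_2(1/\eps)$ bits, and let $2m$ words be read per node. For fixed $\sigma>1$, $\eps\to0$, and $N/\log(1/\eps)\to\infty$, the least possible $m$ is asymptotic to $\log(1/\eps)/\Gamma(\sigma)$, where $\Gamma(\sigma)$ is given by complete elliptic integrals. The optimum is approached by a cascade of continuous window functions with rounded coefficients. We have $\Gamma(2)\approx10.83$, whereas the Kaiser--Bessel exponent is about $4.44$. For every $\sigma>1$, each local method that stores complex numbers depending continuously on the input, counted as one word each, has an exponent below $\Gamma(\sigma)/2$. The optimum $\Gamma(\sigma)$ also holds for the adjoint NFFT with $M\ge N$ nodes, provided that $\log M=o(\log(1/\eps))$. The results are asymptotic and concern memory, not arithmetic cost.
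\medskip

AMS \emph{Subject Classifications}: 65T50, 41A46, 42C05, 94A29.
\end{abstract}

\section{Introduction}

The \emph{nonequispaced fast Fourier transform} (NFFT), see \cite{DR,Bey,St}, evaluates a trigonometric polynomial with $N$ frequencies at arbitrary nodes. It computes a table of $\sigma N$ coefficients and combines $2m$ of them for each node by means of a window function. Potts and Tasche \cite{PT} estimated the error for the Kaiser--Bessel, $\sinh$-type, $\exp$-type, and $\cosh$-type window functions. Up to powers of $m$, all their bounds equal $\e^{-2\pi m\sqrt{1-1/\sigma}}$. Barnett \cite{Ba} discusses the conjecture that no window function has a better exponent. A local method with several FFTs instead of one window function is given in \cite{RT}.

Behind the comparison of window functions lies a more basic question. With a table of given size, how much of it does any method of this kind have to touch per node? The question is of practical origin, since the accesses to the table often limit the speed of the NFFT \cite{Sh,FAM}.

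In this paper, we answer it asymptotically for all univariate \emph{local methods}, in which each entry of the table serves one arc of nodes. The arcs, the computation of the entries, and the rule that combines them are arbitrary. Memory is counted in words of $2\log_2(1/\eps)$ bits, the length of a complex number at the target accuracy $\eps$. Let $\sigma>1$ be fixed, $\eps\to0$, and $N/\log(1/\eps)\to\infty$. Let $K,E,K',E'$ be the complete elliptic integrals of modulus $\alpha\in(0,1)$ and of the complementary modulus. We prove that the least possible $m$ is asymptotic to $\log(1/\eps)/\Gamma(\sigma)$, where
\begin{equation}\label{eq:Gamma}
\Gamma(\sigma):=2\pi\,\frac{K'-E'}{E-\sigma\alpha}\qquad\text{with $\alpha$ determined by}\qquad
\frac{\pi\,(1-\alpha^2)}{4\alpha\,(K'-E')}=\sigma\,.
\end{equation}
The optimum is approached by a cascade of continuous window functions of different lengths, whose coefficients are short integers. Further we show that a local method which stores exact complex numbers, depending continuously on the input and counted as one word each, has an exponent of at most
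\begin{equation}\label{eq:Gamma0}
\Gamma_0(\sigma):=\pi\,\frac{K'}{K}\qquad\text{with $\alpha$ determined by}\qquad \mathrm{agm}(1,1/\alpha)=\sigma\,.
\end{equation}
Here $\mathrm{agm}$ is the arithmetic-geometric mean. It turns out that $\Gamma(\sigma)>2\,\Gamma_0(\sigma)$ for all $\sigma>1$. Thus the cascade reads asymptotically less than half as many words as any linear local method, whatever its window functions and grids.

Several ideas come from other fields. Lower estimates by $\eps$-entropy go back to Kolmogorov and Tikhomirov \cite{KT}, and the use of Borsuk's theorem for continuous methods to \cite{DHM}. Rounding with error feedback is the principle of $\Sigma\Delta$ quantization \cite{DD,Gu}, which can come close to the entropy bound \cite{CG}. Unwrapping residues by linear prediction is used in modulo converters \cite{Or}. Compression with local decoders is studied in \cite{Ma}. Our cascade is modeled on the shortest generators of group codes \cite{FT}, and on the interpretation of Szeg\H{o}'s second constant as the information shared by past and future \cite{Li}. Determinants like those of Section \ref{Sec:Toeplitz} and their equilibrium problems appear in \cite{BDIK,CC}, and the related eigenvalue asymptotics in \cite{Sl}. We derive the estimates that we need directly. To our knowledge, the exact relation between storage and reading cost and the bound \eqref{eq:Gamma0} are new.

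The paper is organized as follows. Section \ref{Sec:Local} defines local methods. Sections \ref{Sec:Profile} and \ref{Sec:Toeplitz} solve an extremal problem and estimate Toeplitz determinants. Section \ref{Sec:Lower} contains the lower estimate. In Section \ref{Sec:Cascade} we construct the cascade and obtain the main result, Theorem \ref{Thm:main}. Section \ref{Sec:Adjoint} extends it to the adjoint NFFT with subexponentially many nodes, and Section \ref{Sec:Analog} proves the bound \eqref{eq:Gamma0}.

\section{Local methods for NFFT}\label{Sec:Local}

Let $\mathbb T:=\mathbb R/\mathbb Z$, $N\in2\mathbb N$, and $I_N:=\{-N/2,\ldots,N/2-1\}$. As in \cite{PT}, we measure the input by the sum of the moduli of its coefficients. Thus let $\mathcal P_N$ be the set of all
$$
p(x)=\sum_{k\in I_N}c_k\,\e^{2\pi\ii kx}\qquad\text{with}\qquad\sum_{k\in I_N}|c_k|\le1\,.
$$
For $0<\eps\le\frac12$ we put $L:=\log(1/\eps)$ and $r:=\lceil L\rceil$.

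\begin{definition}\label{Def:local}
A \emph{local method} consists of finitely many \emph{entries} $a_\nu:\mathcal P_N\to X_\nu$, an arc $U_\nu\subseteq\mathbb T$ for each entry, and for each $x\in\mathbb T$ an arbitrary rule which forms a number $s(x)$ from the values $a_\nu(p)$ with $x\in U_\nu$. The method has \emph{accuracy} $\eps$, if $|s(x)-p(x)|\le\eps$ for all $p\in\mathcal P_N$ and $x\in\mathbb T$.

The method is \emph{digital}, if all sets $X_\nu$ are finite. Then an entry has the \emph{size} $d_\nu:=(\log\#X_\nu)/(2L)$. The method is \emph{analog}, if all $X_\nu=\mathbb C$ and all $a_\nu$ are continuous. Then $d_\nu:=1$. The method has the \emph{parameters} $(\sigma,m)$, if
\begin{equation}\label{eq:param}
\sum_\nu d_\nu\le\sigma N\qquad\text{and}\qquad\sum_{\nu:\,x\in U_\nu}d_\nu\le2m\quad\text{for all }x\in\mathbb T\,.
\end{equation}
By $m_{\mathrm{dig}}$ and $m_{\mathrm{an}}$ we denote the infimum of all real $m$ for which a digital, respectively analog, method with accuracy $\eps$ and parameters $(\sigma,m)$ exists.
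\end{definition}

The NFFT with a continuous window function supported in $[-\frac m{\sigma N},\frac m{\sigma N}]$ is an analog method with the parameters $(\sigma,m)$. Its arcs are the translates of the open support interval. Nonuniform grids, several window functions, and dense linear preprocessing give analog methods too.

In the following, $\sigma>1$ is fixed, and the symbols $O$ and $o$ refer to the limit
\begin{equation}\label{eq:limit}
\eps\to0\,,\qquad N/L\to\infty\,.
\end{equation}
They may depend on auxiliary quantities which are fixed before this limit is taken.

We need piecewise Lagrange interpolation at the $2r$ nearest integers. For $t\in[0,1]$ and $\ell\in\{1-r,\ldots,r\}$, let $\Lambda(t-\ell)$ be the value at $t$ of the Lagrange polynomial of the node $\ell$ with respect to these $2r$ nodes. Put $\Lambda:=0$ outside $(-r,r)$. Then $\Lambda$ is continuous.

\begin{lemma}\label{Lem:interp}
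We have $|\Lambda|\le1$. If $F:\mathbb R\to\mathbb C$ is smooth and $|F^{(2r)}|\le B$, then
$$
\Big|F(t)-\sum_{\ell\in\mathbb Z}F(\ell)\,\Lambda(t-\ell)\Big|\le B\,,\quad t\in\mathbb R\,.
$$
\end{lemma}

\begin{proof}
It suffices to consider $t\in[0,1]$. For $\ell\ge1$, the numerator of
$$
|\Lambda(t-\ell)|=\frac{\prod_{l\ne\ell}|t-l|}{(r-\ell)!\,(r+\ell-1)!}
$$
is largest and the denominator is smallest at $\ell=1$. Moreover,
$$
\Lambda(t-1)=\frac{r-1+t}{r}\,\prod_{l=1}^{r-1}\frac{l^2-(1-t)^2}{l^2}\le1\,.
$$
The case $\ell\le0$ is symmetric. By the Hermite--Genocchi formula, the interpolation error is at most $B\prod_l|t-l|/(2r)!\le B$.
\end{proof}

\section{Extremal profile function}\label{Sec:Profile}

For $\alpha\in(0,1)$ we put $b:=1/\alpha$, $c:=\alpha/(K'-E')$, $\tau:=2c/\pi$, and
$$
S=S(\alpha):=\frac{\pi\,(1-\alpha^2)}{4\alpha\,(K'-E')}\,,\qquad
R=R(\alpha):=\frac{E-\alpha S}{2\pi\,(K'-E')}\,.
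$$
Then \eqref{eq:Gamma} says that $\Gamma(\sigma)=1/R(\alpha)$ for $S(\alpha)=\sigma$. Let
$$
\omega(t):=\sqrt{\frac{b^2-t^2}{t^2-1}}\quad(1<t<b)\,,\qquad
\Omega(\xi):=\sqrt{\frac{\xi^2-b^2}{\xi^2-1}}\quad(|\xi|<1\text{ or }|\xi|>b)\,,
$$
and $\Omega(\xi):=0$ otherwise. The standard integrals
\begin{equation}\label{eq:integrals}
\int_1^b\omega\dd t=b\,(K'-E')=\frac1c\,,\qquad\int_1^bt\,\omega\dd t=\frac\pi4\,(b^2-1)=\frac Sc\,,\qquad\int_{-1}^1\Omega\dd\xi=2bE
\end{equation}
show that $S$ is the mean of $t$ for the probability density $c\,\omega$. If $b_1<b_2$, then the quotient of the first density by the second one is decreasing, so that the first mean is smaller. Further $1<S<b$, and $S\to\infty$ as $\alpha\to0$. Hence $S:(0,1)\to(1,\infty)$ is a decreasing homeomorphism, and $\Gamma$ is well defined.

We introduce the even, continuous \emph{profile function} $v$ by
$$
v(\xi):=1\quad(0\le\xi\le1)\,,\qquad v(\xi):=c\int_\xi^b\omega\dd t\quad(1\le\xi\le b)\,,\qquad v(\xi):=0\quad(\xi\ge b)\,,
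$$
and we put $f:=c\,(\Omega-1)\in L^1(\mathbb R)$. From \eqref{eq:integrals} it follows that
\begin{equation}\label{eq:vSR}
\frac12\int_{\mathbb R}v\dd\xi=S\,,\qquad\frac1{4\pi}\int_{\mathbb R}vf\dd\xi=R\,,\qquad
\frac c\pi\int_{-1}^1\Omega\dd\xi=\frac{2E}{\pi\,(K'-E')}=\tau S+4R\,.
\end{equation}

Let $A>b$ be an integer. For a real, continuous, $2A$-periodic function $w$ with the Fourier coefficients $\hat w_j:=\frac1{2A}\int_{-A}^Aw(\xi)\,\e^{-\ii\pi j\xi/A}\dd\xi$, we define
$$
\cS(w):=\frac12\int_{-A}^Aw\dd\xi=A\,\hat w_0\,,\qquad\cR(w):=\sum_{j=1}^\infty j\,|\hat w_j|^2\,.
$$
Later $\cS$ will measure the size of the table and $\cR$ the amount read per node.

\begin{lemma}\label{Lem:profile}
{\rm(a)} For each $\eta>0$ there is a real $2A$-periodic trigonometric polynomial $w>0$ with $w>1$ on $[-1,1]$, $\cS(w)\le S+\eta$, and $\cR(w)\le R$.

{\rm(b)} There are numbers $\tau_A\ge\tau$ with $\tau_A\to\tau$ as $A\to\infty$ and with the following property. If $w$ is smooth and $2A$-periodic, $w\ge-\eta$ everywhere, and $w\ge1-\eta$ on $[-1+\eta,1-\eta]$, then
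$$
\tau_A\,\cS(w)+2\,\cR(w)\ge\tau S+2R-\zeta(\eta)\,,
$$
where $\zeta(\eta)$ is independent of $w$ and tends to zero as $\eta\to0$.
\end{lemma}

\begin{proof}
The principal square root $\Psi(z):=\big(1-\frac{b^2-1}{z^2-1}\big)^{1/2}$ is holomorphic in the upper half-plane. We have $\Psi(z)-1=O(|z|^{-2})$ at infinity and $\Psi(z)=O(|z\mp1|^{-1/2})$ near $\pm1$. The boundary values of $c\,(\Psi-1)$ are $f-\ii v'$. By Cauchy's theorem, $\int(f-\ii v')\,\e^{-\ii y\xi}\dd\xi=0$ for $y\le0$. Since $f$ and $v$ are even, this gives
$$
\int_{\mathbb R}f(\xi)\,\e^{-\ii y\xi}\dd\xi=|y|\int_{\mathbb R}v(\xi)\,\e^{-\ii y\xi}\dd\xi\,,\quad y\in\mathbb R\,.
$$
We extend $v|_{[-A,A]}$ periodically. Then $f_A:=\sum_{l\in\mathbb Z}f(\cdot+2Al)$ has the Fourier coefficients $\pi|j|\,\hat v_j/A$. Hence for each smooth, real, $2A$-periodic $w$,
\begin{equation}\label{eq:bilinear}
\frac1{4\pi}\int_{-A}^Awf_A\dd\xi=\mathrm{Re}\sum_{j=1}^\infty j\,\hat w_j\,\overline{\hat v_j}\,.
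\end{equation}
For $|\xi|>b$, the value $f(\xi)$ is negative and of order $\xi^{-2}$. Therefore $f-e_A\le f_A\le f$ on $[-A,A]$, with constants $e_A>0$ that tend to zero as $A\to\infty$. We apply \eqref{eq:bilinear} to the Fej\'er means of $v$, which converge uniformly. With \eqref{eq:vSR} we obtain
$$
0<\cR(v)=\frac1{4\pi}\int_{-A}^Avf_A\dd\xi\le R\,.
$$
A Fej\'er mean of high degree plus a small positive constant has the properties in (a).

For (b), put $\tau_A:=2\,(c+e_A)/\pi$. From $\cR(w-v)\ge0$ and \eqref{eq:bilinear} it follows that
$$
\tau_A\,\cS(w)+2\,\cR(w)\ge\frac1\pi\int_{-A}^Aw\,(f_A+c+e_A)\dd\xi-2R\,.
$$
The factor $f_A+c+e_A$ is integrable and at least $c\,\Omega\ge0$. Thus the right-hand side is at least $\frac c\pi\int_{-1+\eta}^{1-\eta}\Omega\dd\xi-C\eta-2R$, with $C$ independent of $w$ and $\eta$. Now use \eqref{eq:vSR}.
\end{proof}

\section{Toeplitz determinants}\label{Sec:Toeplitz}

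Let $\mu$ be a finite positive measure on the unit circle with infinite support, and let $D_n(\mu)$ be the Gram determinant of $1,z,\ldots,z^{n-1}$ in $L^2(\mu)$. Let $Q_l$ be the orthonormal polynomials, with leading coefficients $\kappa_l>0$, and put $Q_l^*(z):=z^l\,\overline{Q_l(1/\bar z)}$. We use the following classical facts, see \cite[Theorem 1.1 and Sections 2--4]{Si}.

\begin{itemize}
\item[(F1)] We have $\kappa_0\le\kappa_1\le\ldots$ and $D_n(\mu)=\prod_{l<n}\kappa_l^{-2}$. The polynomial $Q_l^*$ has no zeros in $|z|\le1$, and $Q_l^*(0)=\kappa_l$.
\item[(F2)] The measures $\mu$ and $|Q_n|^{-2}\frac{\dd\theta}{2\pi}$ have the same moments up to order $n$. If $\dd\mu=|\phi|^{-2}\frac{\dd\theta}{2\pi}$, where $\phi$ is a polynomial of degree at most $n$ without zeros in $|z|\le1$ and $\phi(0)>0$, then $Q_l^*=\phi$ for all $l\ge n$.
\item[(F3)] (Strong Szeg\H{o} theorem) If $\dd\mu=\e^u\frac{\dd\theta}{2\pi}$ with a smooth real function $u$, then the sequence $\log D_n(\mu)-n\hat u_0$ is nondecreasing with the limit $\sum_{j\ge1}j\,|\hat u_j|^2$.
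\end{itemize}

For arbitrary $\mu$ and $u:=-2\log|Q_n|$, these facts give the identity
\begin{equation}\label{eq:Szego}
\log D_n(\mu)-n\hat u_0=2\sum_{l=0}^{n-1}\log\frac{\kappa_n}{\kappa_l}=\sum_{j=1}^\infty j\,|\hat u_j|^2\,.
\end{equation}
Indeed, $\hat u_0=-2\log\kappa_n$ by the mean value property. By (F2) we may replace $\mu$ by $\e^u\frac{\dd\theta}{2\pi}$, and then the sequence in (F3) is constant from the index $n$ on. Both the lower and the upper estimate of $m_{\mathrm{dig}}$ rest on \eqref{eq:Szego}.

\begin{lemma}\label{Lem:phi}
Let $w$ be a real $2A$-periodic trigonometric polynomial. Let $g$ be the algebraic polynomial with $g(0)=\hat w_0$ and $\mathrm{Re}\,g(\e^{\ii\pi\xi/A})=w(\xi)$. There is an integer $J\ge2$, depending only on $g$, such that for $0<t\le1$ the Taylor polynomial $\phi$ of degree $Jr$ of $\e^{tLg}$ fulfills
\begin{equation}\label{eq:Taylor}
\big|\phi(z)\,\e^{-tLg(z)}-1\big|\le\tfrac12\,,\quad|z|\le2\,.
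\end{equation}
For $u:=2\log|\phi|$ on the unit circle we have
\begin{equation}\label{eq:uphi}
\hat u_0=2tL\,\cS(w)/A\,,\qquad\sum_{j=1}^\infty j\,|\hat u_j|^2=4t^2L^2\,\cR(w)+O(L)\,.
\end{equation}
\end{lemma}

\begin{proof}
Let $C:=\max_{|z|\le4}|g(z)|$. By Cauchy's estimates, the left-hand side of \eqref{eq:Taylor} is at most $\e^{2Cr}\,2^{-Jr}$. This is at most $\frac12$ for large $J$. Then $\log\phi-tLg$ is holomorphic and uniformly bounded in $|z|\le2$ and vanishes at $0$. Its $j$th Taylor coefficient is $O(2^{-j})$, which implies \eqref{eq:uphi}.
\end{proof}

Now we fix $\alpha$ and $A>b$. By \eqref{eq:limit} we can choose $P\in2\mathbb N$ with $P\le L^2$, $P/L\to\infty$, and $N/P\to\infty$. We put
$$
n:=\lceil A\tau_AL\rceil\,,\qquad\theta_k:=\frac{2\pi k}{AP}\,,\qquad V:=P^{-1/2}\big(\e^{\ii\ell\theta_k}\big)_{0\le\ell<n,\,k\in I_P}\,.
$$
Let $\lambda_1\ge\ldots\ge\lambda_n\ge0$ be the eigenvalues of $VV^*$, and let
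$$
\Delta(t):=\sum_{l=1}^n\log\big(1+\e^{2tL}\lambda_l\big)\,.
$$
Then $\Delta(t)=\log D_n(\mu_t)$, where $\mu_t$ is the sum of $\frac{\dd\theta}{2\pi}$ and of point masses $\e^{2tL}/P$ at $\e^{\ii\theta_k}$, $k\in I_P$.

\begin{lemma}\label{Lem:det}
For fixed $t\in(0,1)$ we have
\begin{align}
\Delta(1)&\ge\big(2\tau S+4R-o(1)\big)\,L^2\,,\label{eq:detlow}\\
\Delta(t)&\le\big(2t\,\tau_AS+4t^2R+o(1)\big)\,L^2\,.\label{eq:detup}
\end{align}
\end{lemma}

\begin{proof}
Let $Q_n$ belong to $\mu_1$. Since $\int|Q_n|^2\dd\mu_1=1$, the moduli of its coefficients have sum at most $\sqrt{n+1}$, and $|Q_n(\e^{\ii\theta_k})|\le\sqrt P\,\e^{-L}\le L\,\e^{-L}$ for $k\in I_P$. For small $\eps$, the function $F(y):=Q_n(\e^{2\pi\ii y/(AP)})$ fulfills
$$
|F^{(2r)}|\le\sqrt{n+1}\,\Big(\frac{2\pi n}{AP}\Big)^{2r}\le\sqrt{n+1}\,\e^{-2L}\,.
$$
By Lemma \ref{Lem:interp},
$$
|F(y)|\le2rL\,\e^{-L}+\sqrt{n+1}\,\e^{-2L}\qquad\text{for }|y|\le P/2-r-1\,.
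$$
Further $|F|\le\sqrt{n+1}$ everywhere. Therefore $w(\xi):=-L^{-1}\log|Q_n(\e^{\ii\pi\xi/A})|$ satisfies the assumptions of Lemma \ref{Lem:profile}(b) with $\eta=o(1)$. By \eqref{eq:Szego},
$$
\Delta(1)=2L\,\frac nA\,\cS(w)+4L^2\,\cR(w)\,.
$$
Since $0\le n/A-\tau_AL\le1$ and $\cS(w)\ge-A\eta$, we obtain \eqref{eq:detlow}.

For \eqref{eq:detup}, take $w$ from Lemma \ref{Lem:profile}(a) and $\phi$ from Lemma \ref{Lem:phi}. Then $|\phi|\ge\frac12$ on the unit circle and $|\phi(\e^{\ii\theta_k})|\ge\frac12\,\e^{tL}$ for $k\in I_P$. For each polynomial $Y$ of degree less than $n$, it follows that
$$
\int|Y|^2\dd\mu_t\le8\max_{|z|=1}|Y\phi|^2\le8\,(n+Jr)\int|Y|^2\,|\phi|^2\,\frac{\dd\theta}{2\pi}\,.
$$
We compare the two Gram determinants and apply (F3) and \eqref{eq:uphi}. This yields
$$
\Delta(t)\le2tL\,\frac nA\,(S+\eta)+4t^2L^2R+O(L\log L)\,,
$$
where $\eta>0$ is arbitrary.
\end{proof}

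\section{Lower estimate for digital methods}\label{Sec:Lower}

We keep the notation of Lemma \ref{Lem:det} and put $H:=\lfloor N/P\rfloor$, so that $HP/N\to1$. For $x_0\in\mathbb T$ we consider the test nodes
\begin{equation}\label{eq:nodes}
x_\ell:=x_0+\frac{\ell}{AHP}\,,\quad\ell=0,\ldots,n-1\,.
\end{equation}
They lie in the arc $U$ from $x_0$ to $x_{n-1}$, whose length is $|U|=(\tau_A+o(1))\,L/N$. Let $\cN$ be the set of all $\nu$ for which $U_\nu$ meets $U$.

\begin{lemma}\label{Lem:average}
If \eqref{eq:param} holds, then $x_0$ can be chosen such that
\begin{equation}\label{eq:average}
\sum_{\nu\in\cN}d_\nu\le2m+\big(\sigma\tau_A+o(1)\big)\,L\,.
\end{equation}
\end{lemma}

\begin{proof}
The set of all $x_0$ with $\nu\in\cN$ has measure at most $|U_\nu|+|U|$. Integration of the second inequality in \eqref{eq:param} gives $\sum_\nu d_\nu|U_\nu|\le2m$. Hence the mean of the left-hand side of \eqref{eq:average} over $x_0$ is at most $2m+\sigma N|U|$.
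\end{proof}

For $z\in\mathbb C^P$ with $\|z\|_2\le1$, the trigonometric polynomial
\begin{equation}\label{eq:test}
p_z(x):=P^{-1/2}\sum_{k\in I_P}z_k\,\e^{2\pi\ii Hk\,(x-x_0)}
\end{equation}
belongs to $\mathcal P_N$. Its values at the nodes \eqref{eq:nodes} form the vector $Vz$.

\begin{theorem}\label{Thm:lower}
Let $\sigma>1$ be fixed. Then $\liminf m_{\mathrm{dig}}/L\ge1/\Gamma(\sigma)$ in the limit \eqref{eq:limit}.
\end{theorem}

\begin{proof}
Choose $\alpha$ with $S(\alpha)=\sigma$. Consider a digital method with accuracy $\eps$ and parameters $(\sigma,m)$, and choose $x_0$ by Lemma \ref{Lem:average}. The results at the test nodes depend only on the entries $\nu\in\cN$. Hence the ellipsoid $\{Vz:\|z\|_2\le1\}$ is covered by $\prod_{\nu\in\cN}\#X_\nu$ Euclidean balls of radius $\sqrt n\,\eps$. We project onto the complex span of the eigenvectors with $\lambda_l>\eps^2$ and compare volumes. This gives
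\begin{equation}\label{eq:volume}
2L\sum_{\nu\in\cN}d_\nu\ge\sum_{\lambda_l>\eps^2}\log\frac{\lambda_l}{n\,\eps^2}\ge\Delta(1)-n\log(2n)\,.
\end{equation}
By \eqref{eq:detlow} and \eqref{eq:average} we conclude that
$$
m/L\ge R-\tfrac\sigma2\,(\tau_A-\tau)-o(1)\,.
$$
Finally let $A\to\infty$.
\end{proof}

\section{Cascade of continuous window functions}\label{Sec:Cascade}

The usual NFFT reads all digits of a coefficient even where the window function is tiny. We now distribute the information over several levels, and each level receives a window function that is only as long as necessary.

Fix $\eta>0$. Choose $\alpha$ with $S(\alpha)<\sigma$ and $R(\alpha)<1/\Gamma(\sigma)+\eta$, and an integer $A>\max\{b,\,9,\,\sigma/\eta\}$. By Lemma \ref{Lem:profile}(a) there is a trigonometric polynomial $w>0$ with
\begin{equation}\label{eq:w}
\min_{[-1,1]}w>1\,,\qquad\cS(w)<\sigma\,,\qquad\cR(w)<1/\Gamma(\sigma)+\eta\,.
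\end{equation}
Let $J$ and $\phi$ be given by Lemma \ref{Lem:phi} with $t=1$. In this section and the next one, we put $n:=Jr$, and $Q_l$, $\kappa_l$ belong to the measure $|\phi|^{-2}\frac{\dd\theta}{2\pi}$. With $\varrho:=1-1/n$ we define
$$
\phi_{-1}(z):=\tfrac12\,,\qquad\phi_j(z)=\sum_{l=0}^{jr}\phi_{j,l}\,z^l:=Q_{jr}^*(\varrho z)\,,\quad j=0,\ldots,J\,,
$$
and
$$
\frac{\phi_{j-1}(z)}{\phi_j(z)}=\sum_{l=0}^\infty h_{j,l}\,z^l\,,\qquad\delta_j:=h_{j,0}\,,\quad j=0,\ldots,J\,.
$$
The \emph{window function of level} $j$ is
$$
\psi_j(t):=\sum_{l=0}^{jr}\phi_{j,l}\,\Lambda(t-l)\,.
$$
It is continuous and vanishes outside the open interval $(-r,(j+1)\,r)$ of length $(j+2)\,r$.

\begin{lemma}\label{Lem:filters}
For small $\eps$ and $j=0,\ldots,J$ we have
\begin{equation}\label{eq:filters}
0<\delta_j\le1\,,\qquad\sum_{l=0}^\infty|h_{j,l}|\le\sqrt n\,,\qquad\min_{|\theta|\le\pi/A}|\phi_J(\e^{\ii\theta})|\ge\frac{2r}\eps\,.
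\end{equation}
Further,
\begin{align}
\sum_{j=0}^J\log\frac1{\delta_j}&=\frac LA\,\cS(w)+\log2\,,\label{eq:store}\\
\sum_{j=0}^J(j+2)\,r\,\log\frac1{\delta_j}&\le\big(2\,\cR(w)+3\eta\big)\,L^2+O(L)\,.\label{eq:read}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:Taylor} we have $|\phi|\ge\frac12$ on the unit circle, so that $\kappa_0\ge\frac12$. Hence $\phi_{-1}/\phi_0$ is the constant $\delta_0=1/(2\kappa_0)\le1$. For $j\ge1$ we have $\delta_j=\kappa_{(j-1)r}/\kappa_{jr}\le1$ by (F1). The quotient $Q_{(j-1)r}^*/Q_{jr}^*$ is holomorphic in $|z|\le1$, and by (F2)
$$
\int\frac{|Q_{(j-1)r}^*|^2}{|Q_{jr}^*|^2}\,\frac{\dd\theta}{2\pi}=\int|Q_{(j-1)r}|^2\dd\mu=1\,.
$$
Thus its Taylor coefficients have Euclidean norm $1$. The Cauchy--Schwarz inequality gives $\sum_l|h_{j,l}|\le(1-\varrho^2)^{-1/2}\le\sqrt n$.

By (F2) we have $\phi_J(z)=\phi(\varrho z)$. Hence \eqref{eq:Taylor} gives $\log|\phi_J(\e^{\ii\pi\xi/A})|=L\,w(\xi)+O(1)$, and the last inequality in \eqref{eq:filters} follows from \eqref{eq:w}.

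The sum in \eqref{eq:store} telescopes to $\log(2\,\phi(0))$, which proves \eqref{eq:store}. For $j\ge1$, we write $\log(1/\delta_j)$ as the sum of the nonnegative terms $\log(\kappa_l/\kappa_{l-1})$ over $(j-1)\,r<l\le jr$. In this range $(j+2)\,r\le l+3r$. Therefore the left-hand side of \eqref{eq:read} is at most
$$
\sum_{l=1}^nl\,\log\frac{\kappa_l}{\kappa_{l-1}}+3r\sum_{j=0}^J\log\frac1{\delta_j}\,.
$$
The first sum equals $\sum_{l<n}\log(\kappa_n/\kappa_l)$, which is $2L^2\,\cR(w)+O(L)$ by \eqref{eq:Szego} and \eqref{eq:uphi}. For the second sum, use \eqref{eq:store} and $\cS(w)/A<\eta$.
\end{proof}

We identify $\mathbb T$ with $[0,1)$ and put $\cI:=\{-n-r,\ldots,AN+r\}$ and $\vartheta_k:=2\pi k/(AN)$. For $j=0,\ldots,J$ and $\ell\in\cI$, the table has one entry with the arc
\begin{equation}\label{eq:arcs}
U_{j,\ell}:=\big\{x\in[0,1):\ -r<ANx-\ell<(j+1)\,r\big\}\,.
\end{equation}

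\begin{lemma}\label{Lem:count}
Assume that each entry of level $j$ takes at most $\delta_j^{-2}\,\e^{o(L)}$ values. Then for small $\eps$, the conditions \eqref{eq:param} hold with $m=(1/\Gamma(\sigma)+3\eta)\,L$.
\end{lemma}

\begin{proof}
An entry of level $j$ has size at most $L^{-1}\log(1/\delta_j)+o(1)$, and $J$ is fixed. By \eqref{eq:store}, the total size is at most
$$
\big(AN+O(L)\big)\big(\cS(w)/A+o(1)\big)=\big(\cS(w)+o(1)\big)\,N\le\sigma N\,.
$$
A node lies in at most $(j+2)\,r$ arcs of level $j$. By \eqref{eq:read} and \eqref{eq:w}, the corresponding sizes have sum at most $(2/\Gamma(\sigma)+5\eta+o(1))\,L$.
\end{proof}

By $[z]$ we denote a Gaussian integer nearest to $z\in\mathbb C$. All sequences in the following algorithm are zero to the left of $\cI$.

\begin{algorithm}[Cascade NFFT]\label{Alg:cascade}\

1. Compute
$$
y_{J,\ell}:=\frac{2r}\eps\sum_{k\in I_N}\frac{c_k}{\phi_J(\e^{-\ii\vartheta_k})}\,\e^{\ii\ell\vartheta_k}\,,\quad\ell\in\cI\,.
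$$

2. For $j=J,\ldots,0$, and for $\ell\in\cI$ in increasing order, put
$$
z:=\frac1{\delta_j}\Big(y_{j,\ell}-\sum_{l\ge1}h_{j,l}\,y_{j-1,\ell-l}\Big)\,,\qquad q_{j,\ell}:=[z]\,,\qquad y_{j-1,\ell}:=z-q_{j,\ell}\,.
$$
Store only the Gaussian integers $q_{j,\ell}$.

3. For a node $x\in[0,1)$ return
$$
s(x):=\frac\eps{2r}\sum_{j=0}^J\delta_j\sum_{\ell\in\cI}q_{j,\ell}\,\psi_j(ANx-\ell)\,.
$$
\end{algorithm}

\begin{lemma}\label{Lem:cascade}
For small $\eps$, Algorithm \ref{Alg:cascade} is a digital method with the arcs \eqref{eq:arcs} and accuracy $\eps$. An entry of level $j$ takes $O(L/\delta_j^2)$ values.
\end{lemma}

\begin{proof}
Step 3 uses $q_{j,\ell}$ only for $x\in U_{j,\ell}$. By \eqref{eq:filters} we have $|y_{J,\ell}|\le1$. All other $y_{j,\ell}$ are rounding errors and have modulus at most $1$ too. Thus $|q_{j,\ell}|\le(1+\sqrt n)/\delta_j+1$, which proves the last assertion.

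We identify power series with their coefficient sequences and write $*$ for convolution. At all indices up to $AN+r$, step 2 means that $y_j=\delta_jq_j+h_j*y_{j-1}$. Since $\phi_j*h_j=\phi_{j-1}$, it follows that
$$
\phi_j*y_j=\delta_j\,\phi_j*q_j+\phi_{j-1}*y_{j-1}\,,
$$
and by summation
$$
\phi_J*y_J=\sum_{j=0}^J\delta_j\,\phi_j*q_j+\tfrac12\,y_{-1}\,.
$$
For $-r\le\ell\le AN+r$, step 1 gives $(\phi_J*y_J)_\ell=\frac{2r}\eps\,p\big(\frac\ell{AN}\big)$. This range contains every $\ell$ with $\Lambda(ANx-\ell)\ne0$ for some $x\in[0,1)$. Hence
$$
s(x)=\sum_\ell\Big(p\big(\tfrac\ell{AN}\big)-\frac\eps{4r}\,y_{-1,\ell}\Big)\,\Lambda(ANx-\ell)\,.
$$
The derivative of order $2r$ of $p(\frac{\cdot}{AN})$ is bounded by $(\pi/A)^{2r}\le\eps^2$, because $A>\pi\e$. The sum has at most $2r$ nonzero terms. By Lemma \ref{Lem:interp} we obtain $|s(x)-p(x)|\le\eps^2+\eps/2\le\eps$.
\end{proof}

Since $\eta>0$ is arbitrary, Lemmas \ref{Lem:count} and \ref{Lem:cascade} together with Theorem \ref{Thm:lower} give our main result.

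\begin{theorem}\label{Thm:main}
Let $\sigma>1$ be fixed, and let $\Gamma(\sigma)$ be given by \eqref{eq:Gamma}. If $\eps\to0$ and $N/\log(1/\eps)\to\infty$, then the optimal parameter of digital local methods fulfills
$$
m_{\mathrm{dig}}=\big(1+o(1)\big)\,\frac{\log(1/\eps)}{\Gamma(\sigma)}\,.
$$
For each $\eta>0$ and small $\eps$, Algorithm \ref{Alg:cascade} has accuracy $\eps$ and the parameters $(\sigma,m)$ with $m=(1/\Gamma(\sigma)+3\eta)\log(1/\eps)$.
\end{theorem}

\begin{remark}
The cascade is a fast algorithm. Step 1 is an FFT of length $AN$. The filters in step 2 are rational of degree at most $n$, so that they can be applied by recursions with $O(L)$ operations per entry. Given the filter coefficients and the window values, $M$ nodes therefore cost $O(N\log N+(N+M)\,L)$ operations of exact arithmetic and rounding. The constant depends on $\eta$. The entries of one node form $J+1$ contiguous segments of the table, so that packing them into words costs only $O(1)$ additional words per node.
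\end{remark}

\section{Adjoint NFFT}\label{Sec:Adjoint}

The \emph{adjoint NFFT} computes the sums
$$
F_k:=\sum_{\iota=1}^Mf_\iota\,\e^{2\pi\ii kt_\iota}\,,\quad k\in I_N\,,
$$
for arbitrary nodes $t_\iota\in[0,1)$ and weights with $\sum_\iota|f_\iota|\le1$. Now we call a method \emph{local}, if the entry $a_\nu$ depends only on the pairs $(t_\iota,f_\iota)$ with $t_\iota\in U_\nu$. The results may be arbitrary functions of the whole table, and they must differ from $F_k$ by at most $\eps$. Digital methods and their parameters are defined as before. Let $m_{\mathrm{dig}}^*$ be the infimum of the possible $m$.

In Algorithm \ref{Alg:cascade}, each level keeps only the leading digits of a residual. In the adjoint algorithm, each level keeps only the trailing digits of a sum, and the leading digits are recovered from the level below. We use the notation of Section \ref{Sec:Cascade}. Put $T:=M\cdot\#\cI$, and let $B_j$ be the least power of two greater than $2\,(1+\sqrt n)\,T/\delta_j$. We define the Gaussian integers
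$$
G_{j,\ell}:=\sum_{\iota=1}^M\big[T\,f_\iota\,\psi_j(ANt_\iota-\ell)\big]\,,\quad j=0,\ldots,J\,,\ \ell\in\mathbb Z\,,
$$
which vanish for $\ell\notin\cI$. The table stores the real and imaginary part of $G_{j,\ell}$ modulo $B_j$. Thus each node updates the entries with $t_\iota\in U_{j,\ell}$ by integer additions with wrap-around.

\begin{lemma}\label{Lem:unwrap}
For small $\eps$, the table determines all $G_{j,\ell}$, and
$$
\Big|F_k-\frac1{T\,\phi_J(\e^{-\ii\vartheta_k})}\sum_{\ell\in\cI}G_{J,\ell}\,\e^{\ii\ell\vartheta_k}\Big|\le\eps\,,\quad k\in I_N\,.
$$
\end{lemma}

\begin{proof}
Put $\psi_{-1}:=\Lambda/2$, $G_{-1,\ell}:=0$, and $Z_{j,\ell}:=T\sum_\iota f_\iota\,\psi_j(ANt_\iota-\ell)$ for $j\ge-1$. Then $|G_{j,\ell}-Z_{j,\ell}|\le M\le T$ for $j\ge0$, and $|G_{-1,\ell}-Z_{-1,\ell}|\le T$. From $\phi_j*h_j=\phi_{j-1}$ it follows that $Z_{j-1,\ell}=\sum_{l\ge0}h_{j,l}\,Z_{j,\ell+l}$. Hence by \eqref{eq:filters},
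$$
\Big|G_{j,\ell}-\frac1{\delta_j}\Big(G_{j-1,\ell}-\sum_{l\ge1}h_{j,l}\,G_{j,\ell+l}\Big)\Big|\le\frac{(1+\sqrt n)\,T}{\delta_j}<\frac{B_j}2\,.
$$
Only one element of the stored residue class can satisfy this inequality. So we recover $G_{j,\ell}$ for $j=0,\ldots,J$, on each level in decreasing order of $\ell$.

By the definition of $\psi_J$,
$$
\frac1{T\,\phi_J(\e^{-\ii\vartheta_k})}\sum_{\ell\in\cI}Z_{J,\ell}\,\e^{\ii\ell\vartheta_k}=\sum_{\iota=1}^Mf_\iota\sum_{\ell\in\mathbb Z}\e^{\ii\ell\vartheta_k}\,\Lambda(ANt_\iota-\ell)\,.
$$
By Lemma \ref{Lem:interp}, this differs from $F_k$ by at most $\eps^2$. Replacing $Z_{J,\ell}$ by $G_{J,\ell}$ changes the sum over $\cI$ by at most $M\cdot\#\cI=T$. By \eqref{eq:filters}, the total error is at most $\eps^2+\eps/(2r)\le\eps$.
\end{proof}

\begin{theorem}\label{Thm:adjoint}
Let $\sigma>1$ be fixed. Assume \eqref{eq:limit}, $M\ge N$, and $\log M=o(\log(1/\eps))$. Then
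$$
m_{\mathrm{dig}}^*=\big(1+o(1)\big)\,\frac{\log(1/\eps)}{\Gamma(\sigma)}\,.
$$
\end{theorem}

\begin{proof}
By assumption $T=\e^{o(L)}$, so that an entry of level $j$ takes $B_j^2=\delta_j^{-2}\,\e^{o(L)}$ values. Lemmas \ref{Lem:count} and \ref{Lem:unwrap} give the upper estimate.

For the lower estimate, we return to the notation of Section \ref{Sec:Lower}, with $S(\alpha)=\sigma$ and $x_0$ from Lemma \ref{Lem:average}. Place the weights $z_\ell/\sqrt n$ at the $n\le M$ nodes \eqref{eq:nodes}, where $z\in\mathbb C^n$ and $\|z\|_2\le1$. The remaining nodes are fixed and have weight zero. Only the entries $\nu\in\cN$ depend on $z$. Further
$$
\sqrt{n/P}\,\big(\e^{-2\pi\ii Hkx_0}\,F_{Hk}\big)_{k\in I_P}=V^{\mathsf T}z\,.
$$
Hence $\{V^{\mathsf T}z:\|z\|_2\le1\}$ is covered by $\prod_{\nu\in\cN}\#X_\nu$ balls of radius $\sqrt n\,\eps$. Since $V^{\mathsf T}$ and $V$ have the same singular values, \eqref{eq:volume} holds again. The rest is as in Theorem \ref{Thm:lower}.
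\end{proof}

\section{Analog methods}\label{Sec:Analog}

Finally we show that the cascade cannot be matched by a better choice of window functions in the usual NFFT. Put
$$
W(\alpha):=\frac{E-\sigma\alpha}{\pi\,(K'-E')}\,,\quad0<\alpha<1\,.
$$

\begin{lemma}\label{Lem:W}
We have $\max_\alpha W(\alpha)=1/\Gamma_0(\sigma)$ and $\Gamma(\sigma)>2\,\Gamma_0(\sigma)$.
\end{lemma}

\begin{proof}
We use $\frac{\mathrm dE}{\mathrm d\alpha}=\frac{E-K}\alpha$, $\frac{\mathrm d(K'-E')}{\mathrm d\alpha}=-\frac{E'}\alpha$, and Legendre's relation $EK'+E'K-KK'=\frac\pi2$. They give
$$
\frac{\mathrm dW}{\mathrm d\alpha}=\frac{\pi/2-\sigma\alpha K'}{\pi\alpha\,(K'-E')^2}\,.
$$
By Gauss' formula, $\pi/(2\alpha K')=\mathrm{agm}(1,1/\alpha)$, which decreases from $\infty$ to $1$. Thus $W$ has a unique maximum point $\alpha_0$, given by $\mathrm{agm}(1,1/\alpha_0)=\sigma$. At this point, Legendre's relation yields $E-\sigma\alpha_0=K\,(K'-E')/K'$, i.e., $W(\alpha_0)=1/\Gamma_0(\sigma)$.

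The number $\pi/(2\alpha K')$ is the mean of $t$ for the probability density on $(1,b)$ proportional to $((t^2-1)(b^2-t^2))^{-1/2}$. Multiplication by the decreasing factor $b^2-t^2$ turns this function into $\omega$. Therefore $S(\alpha)<\mathrm{agm}(1,1/\alpha)$ for all $\alpha$. Hence the solution $\alpha_1$ of $S(\alpha_1)=\sigma$ differs from $\alpha_0$, and $2/\Gamma(\sigma)=W(\alpha_1)<W(\alpha_0)$.
\end{proof}

\begin{theorem}\label{Thm:analog}
Let $\sigma>1$ be fixed, and let $\Gamma_0(\sigma)$ be given by \eqref{eq:Gamma0}. In the limit \eqref{eq:limit} we have
$$
\liminf\frac{m_{\mathrm{an}}}{\log(1/\eps)}\ge\frac1{\Gamma_0(\sigma)}>\frac2{\Gamma(\sigma)}\,.
$$
\end{theorem}

\begin{proof}
Fix $\alpha\in(0,1)$, $A>b$, and $t\in(0,1)$, and use the notation of Section \ref{Sec:Lower}. For an analog method with accuracy $\eps$ and parameters $(\sigma,m)$, choose $x_0$ by Lemma \ref{Lem:average} and put $d:=\#\cN$.

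Assume that $d<n$. Consider the unit sphere in the span of the first $d+1$ right singular vectors of $V$. It is mapped continuously into $\mathbb C^d$ by $z\mapsto(a_\nu(p_z))_{\nu\in\cN}$, with $p_z$ from \eqref{eq:test}. By the Borsuk--Ulam theorem, some pair $\pm z$ has the same image. Then the method returns the same values for $p_z$ and $-p_z$ at the test nodes, so that $|p_z(x_\ell)|\le\eps$ for all $\ell$. Thus $\lambda_{d+1}\le\|Vz\|_2^2\le n\,\eps^2$.

Each eigenvalue contributes at most $2\,(1-t)\,L$ to $\Delta(1)-\Delta(t)$, and each $\lambda_l$ with $l>d$ contributes at most $\log(1+n)$. Therefore
$$
\Delta(1)-\Delta(t)\le2\,(1-t)\,L\,d+n\log(1+n)\,,
$$
and this inequality is also true for $d\ge n$. By Lemma \ref{Lem:det} and \eqref{eq:average},
$$
\frac{2m}L+\sigma\tau_A\ge\frac{\tau-t\,\tau_A}{1-t}\,S+2\,(1+t)\,R-o(1)\,.
$$
After the limit \eqref{eq:limit}, we let first $A\to\infty$ and then $t\to1$. By \eqref{eq:vSR} we obtain
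$$
2\liminf\frac{m_{\mathrm{an}}}L\ge\tau S+4R-\sigma\tau=2\,W(\alpha)\,.
$$
Now apply Lemma \ref{Lem:W}.
\end{proof}

\section*{Conclusion}

For a table of $\sigma N$ words and $2m$ words read per node, the best error of a digital local method for the univariate NFFT is $\e^{-(\Gamma(\sigma)+o(1))\,m}$, in the sense of Theorem \ref{Thm:main}. The following table lists rounded values of the exponents for common oversampling factors.

\begin{center}
\begin{tabular}{c|c|c|c}
$\sigma$ & window functions of \cite{PT} & bound for analog methods & optimal digital method\\
 & $2\pi\sqrt{1-1/\sigma}$ & $\Gamma_0(\sigma)$ & $\Gamma(\sigma)$\\ \hline
$5/4$ & $2.81$ & $3.36$ & $7.07$\\
$3/2$ & $3.63$ & $4.13$ & $8.72$\\
$2$ & $4.44$ & $5.15$ & $10.83$
\end{tabular}
\end{center}

For these values of $\sigma$, no linear local method can raise the exponent of \cite{PT} by more than $20$ percent, while the cascade multiplies it by about $2.4$ to $2.5$. The gain over these window functions is unbounded at both ends of the range of $\sigma$. Indeed, the standard expansions of the elliptic integrals in \eqref{eq:Gamma} give
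$$
\Gamma(\sigma)\sim\frac{2\pi^2}{\log\frac1{\sigma-1}}\quad(\sigma\to1)\,,\qquad\Gamma(\sigma)\sim4\log\sigma\quad(\sigma\to\infty)\,.
$$

The lower estimates need the assumption that each entry serves one arc. They say nothing about tables with arbitrary addressing or about algorithms that combine many nodes before they access the table. The cascade saves memory accesses at the price of more arithmetic on shorter numbers, and we have not tested at which accuracy this pays off. We do not claim that the bound $\Gamma_0(\sigma)$ is attained. The corresponding optimum in several variables remains open.

\end{document}
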